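\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Feas}{\mathcal{S}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dc}{d^{\circ}}
\newcommand{\wt}[1]{\widetilde{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
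\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Damped Geometric Fabrics: A Momentum Proof that Accumulation
Points Are Stationary under Ideal Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric fabrics are used in controller design because of a stability
theorem of Van Wyk et al., which asserts that a forced and damped fabric
converges to a constrained local minimum of its potential. That assertion
is false as worded. Its published proof aims at first-order stationarity,
but uses a limit of accelerations that fails under impacts. We give a short,
complete proof of stationarity by balancing momentum over one unit of time.
Assume a lower-bounded potential, bounded damping that is nondegenerate away
from rest, and ideal contact: reactions are normal to the constraints,
inequality constraints only push, and impacts add no energy. Then every
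accumulation point of a motion defined for all time is a Fritz John point,
and it is a KKT point if the active constraint gradients are independent.
Convergence to a local minimum follows when the feasible sublevel set at the
initial energy is compact and its stationary points are finitely many local
minima. The proof uses no mass matrix, acceleration, invariance principle,
or particular impact law. For positive definite mass, momentum also gives
proofs of the energization and pullback theorems in a few lines each.
\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{eometric} fabrics \cite{fabrics} extend mechanical systems
by allowing velocity-dependent metrics and forces that steer without doing
work. A designer can use this freedom to shape a robot's path while a
potential decides where the path ends. The guarantee behind this division
of labor is the stability theorem \cite[Thm.~IV.4]{fabrics}, which covers
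equality constraints, inequality constraints, and impacts.

The theorem promises convergence to a local minimum, and in that literal
form it cannot be proved. Even a damped unit mass on a line can escape to
infinity, or settle at an inflection point from an open set of initial
states (Section~\ref{sec:examples}). The argument in \cite{fabrics} in fact
ends at a different conclusion: the system slows down and approaches a
solution of the first-order optimality conditions. We prove this at every
accumulation point, for general fabrics with constraints and impacts. The
assumptions are listed in Section~\ref{sec:background}. Apart from
regularity, they ask for a lower-bounded potential, bounded and
nondegenerate damping, and ideal contact.

The simplification is to work with \emph{momentum} in place of
acceleration. Only a finite amount of energy can be dissipated, so during a
late visit to an accumulation point the system is almost at rest for a
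whole unit of time. Suppose there were a strictly feasible descent
direction at that point. The potential would then deliver a fixed positive
impulse along it during the visit, and contacts could only add to that
impulse. But the momentum is almost zero at both ends of the visit. This
argument never asks when impacts occur, how many there are, or how large
the contact forces become.

Under the stated assumptions, this paper (1) proves stationarity of
accumulation points from a single energy lemma; (2) gives conditions under
which the limit exists and is a local minimum; (3) shortens the proofs of
the energization and pullback theorems \cite[Thms.~IV.5, IV.6]{fabrics},
whose conclusions are unchanged; and (4) shows by example why the stability
statement had to be corrected.

Section~\ref{sec:background} fixes the model and reviews the original
argument. Section~\ref{sec:main} states the results, and
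Section~\ref{sec:examples} gives the examples. All remaining proofs are in
Appendix~\ref{apx:proofs}. They use no result of \cite{fabrics}.

\section{Related Work}

The definitions, and the use of total energy as a Lyapunov function, come
from \cite{fabrics}. Ratliff and Van Wyk \cite{medium} later recast the
theory without constraints. Their Theorem~II.7 repeats the inference from
bounded energy to vanishing acceleration discussed in
Section~\ref{sec:original}. Their Lemma~II.10 checks by direct substitution
that energization conserves energy, which is one part of
Theorem~\ref{thm:energize} below.

The closest convergence result that we know is due to Muehlebach and Jordan
\cite[Thm.~2]{mj}. For a nonconvex constrained momentum flow, they show that
the velocity vanishes and the position approaches the stationary set. Their
setting has identity mass, a Lipschitz gradient, Newton's impact law with
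restitution below one, and the Mangasarian--Fromovitz constraint
qualification. None of these is assumed here. Cabot and Paoli \cite{cp}
treat linear damping with impacts for convex potentials and convex
constraint sets. Our comparison with these two works concerns their
hypotheses, and not the details of their proofs.

Invariance principles are the other standard route. For bounded orbits of a
smooth system without impacts, LaSalle's principle \cite{khalil} already
gives stationarity quickly. Versions exist for mechanical systems with
impacts \cite{lw} and for hybrid systems \cite{sgt}. They rely on invariance
of limit sets, which is obtained from a continuity or closure property of
the family of solutions. The theorem of \cite{fabrics} leaves the impact law
unspecified, so that property is not given. Our proof looks at one
trajectory and does not need it.

The ingredients of the proof are classical. Writing contact forces as
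measures follows Moreau \cite{moreau}. Using a finite dissipation integral
on late time intervals is the idea behind integral invariance principles
\cite{bm}. Pairing the dynamics with a feasible direction is the principle
of virtual work. Our contribution is to combine them into a short proof for
fabrics with contact, for which we know of no earlier complete proof.

Finer conclusions are known for the unconstrained heavy ball under further
assumptions on the potential. These include convergence of bounded orbits
for definable potentials \cite{bbj} and generic convergence to minima for
Morse potentials \cite{gm}. We do not extend those results.

\section{Background}
\label{sec:background}

\subsection{Forced and damped fabrics}

Let $\Q\subseteq\R^n$ be open and write $\vv=\dot\q$. A function is HD$k$ if
it is positively homogeneous of degree $k$ in $\vv$. Finitely many
constraints, possibly none, define the feasible set
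\[
 \Feas=\{\q\in\Q:\ c_j(\q)=0,\ g_i(\q)\ge0\ \text{for all } i,j\}.
\]
We use the hypotheses of \cite{fabrics}, with their regularity made
explicit.
\begin{itemize}
\item[(A1)] The energy $\Lag(\q,\vv)$ is $C^1$, HD2, and positive for
$\vv\ne\zero$. The bending term $\f_f(\q,\vv)$ is Borel, locally bounded,
HD2, and satisfies $\vv^T\f_f=0$.
\item[(A2)] The damping matrix $\B(\q,\vv)$ is Borel and bounded. The
dissipation $D=\vv^T\B\vv$ has a positive lower bound on each compact set of
states with $\vv\ne\zero$.
\item[(A3)] The potential $\psi$ and the $g_i$ are $C^1$, the $c_j$ are
$C^2$, and $\psi$ is bounded below on $\Feas$.
\end{itemize}
Every Finsler energy is admitted by (A1). A bounded positive definite $\B$
satisfies (A2) if it is continuous for $\vv\ne\zero$, or if it is uniformly
positive definite. We also allow $\B$ to depend on time, with bounds uniform
in time. Thus extra viscous dissipation may switch on during contact.

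Define the momentum, the velocity-dependent force, and the total energy by
\[
 \p=\partial_\vv\Lag,\qquad
 \rr=\partial_\q\Lag-\f_f-\B\vv,\qquad
 \Ham=\Lag+\psi.
\]
By homogeneity, for $\q$ in any compact subset of $\Q$ there are constants
$m,C>0$ with
\begin{equation}\label{eq:bounds}
 \Lag\ge m\|\vv\|^2,\qquad
 \|\p\|+\|\rr\|\le C\big(\|\vv\|+\|\vv\|^2\big).
\end{equation}
In \cite{fabrics} the Euler--Lagrange expression $\dot\p-\partial_\q\Lag$ is
expanded as $\M\ddot\q+\bm\xi$, where $\M=\partial^2_{\vv\vv}\Lag$. We leave
it unexpanded. The forced fabric
$\M\ddot\q+\bm\xi+\f_f=-\partial\psi-\B\vv$ is then simply
$\dot\p=\rr-\partial\psi$.

\subsection{Contact and stationarity}

Constraints add multiples of their gradients to this equation. Taking the
multipliers to be measures in time treats sustained contact and impacts
together.

\begin{definition}[Motion with ideal contact]\label{def:motion}
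A \emph{motion} is a curve $\q:[0,\infty)\to\Feas$ of the form
$\q(t)=\q(0)+\int_0^t\vv$, where $\vv$ is right-continuous and locally of
bounded variation, with two properties.
\begin{enumerate}
\item There are locally finite signed measures $\mu_j$ and locally finite
measures $\lambda_i\ge0$, with $\lambda_i$ carried by
$\{t:g_i(\q(t))=0\}$, such that on $(0,\infty)$
\begin{equation}\label{eq:motion}
 d\p=(\rr-\partial\psi)\,dt+\sum_j\partial c_j\,d\mu_j
      +\sum_i\partial g_i\,d\lambda_i .
\end{equation}
\item $\Lag$ does not increase at any jump of $\vv$.
\end{enumerate}
\end{definition}

The sign and support conditions on $\lambda_i$ are the complementarity
conditions invoked in the proof in \cite{fabrics}. Impacts may be elastic,
plastic, or simultaneous, and they may accumulate in finite time. As in
\cite{fabrics}, we study a given motion and do not address existence.
Uniqueness is not needed.

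\begin{definition}[Stationary point]
A point $\q^*\in\Feas$ is \emph{stationary} if it satisfies the Fritz John
conditions: at $\q^*$,
\begin{equation}\label{eq:fj}
 \sigma\,\partial\psi=\sum_j a_j\,\partial c_j
   +\sum_{i:\,g_i(\q^*)=0} b_i\,\partial g_i
\end{equation}
for some $\sigma\ge0$, $b_i\ge0$, and $a_j\in\R$, not all zero. It is a
\emph{KKT point} if one can take $\sigma=1$.
\end{definition}

If the gradients on the right of \eqref{eq:fj} are linearly independent,
then $\sigma\ne0$ and the two notions agree. This independence is implicit
in \cite[Lemma~IV.3]{fabrics}, which inverts $\J\M^{-1}\J^T$ for the
constraint Jacobian $\J$.

\subsection{The original argument and its limitations}
\label{sec:original}

The proof in \cite{fabrics} makes three inferences. First, it deduces
$\dot\Ham\to0$ from monotonicity and boundedness of $\Ham$. Second, it
deduces $\ddot\q\to\zero$ from $\dot\q\to\zero$. Third, it passes to the
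limit in the equation of motion, taking for granted a limiting position,
active set, and multiplier.

The first two inferences are not valid for general functions. For smooth
systems one can repair them with uniform continuity estimates. With impacts
the route is closed, because in the example of Section~\ref{sec:bounce} the
acceleration does not tend to zero and the active set never settles. The
proof below uses none of the three inferences.

\section{Geometric Fabrics: An Analysis by Momentum}
\label{sec:main}

\subsection{Dissipating energy}

\begin{lemma}\label{lem:energy}
Under (A1)--(A3), every motion satisfies
\[
 \Ham(t)+\int_s^t D\,d\tau\le\Ham(s)\qquad(0\le s\le t).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:energy}.
\end{proof}

The lemma comes from differentiating Euler's identity $\p^T\vv=2\Lag$. It is
the only place where the stability proof uses the zero-work property of the
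bending term or the energy condition on impacts.

\subsection{Stability analysis}

\begin{theorem}[Fabric stability, corrected]\label{thm:main}
Assume (A1)--(A3) and let $\q$ be a motion. If $t_k\to\infty$ and
$\q(t_k)\to\q^*\in\Q$, then $\vv(t_k)\to\zero$ and $\q^*$ is stationary. It
is a KKT point if the gradients of the $c_j$ and of the active $g_i$ are
linearly independent there.

In particular, if the motion stays in a compact subset of $\Q$, then
$\vv(t)\to\zero$ and the distance from $\q(t)$ to the set of stationary
points tends to zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:main}.
\end{proof}

No KKT point can be removed from this conclusion. Resting at such a point is
a motion, with $d\mu_j=a_j\,dt$ and $d\lambda_i=b_i\,dt$. The conclusion
announced in \cite{fabrics} therefore needs more information about the
potential or the initial state.

\begin{corollary}[Convergence to a minimum]\label{cor:min}
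Assume (A1)--(A3).
\begin{enumerate}
\item If a motion has a compact sublevel set
$\{\q\in\Feas:\psi(\q)\le\Ham(0)\}$ containing finitely many stationary
points, then it converges to one of them. If they are all local minima of
$\psi$ on $\Feas$, it converges to a local minimum.
\item Let $\q^*$ be a strict local minimum of $\psi$ on $\Feas$, with no
other stationary point in some neighborhood. Every motion starting close
enough to the state $(\q^*,\zero)$ converges to that state.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{apx:min}.
\end{proof}

\subsection{Energization and generalized coordinates}

Two further theorems of \cite{fabrics} construct the fabrics to which the
stability theorem is applied. As in their original statements, the data here
are smooth for $\vv\ne\zero$, the mass $\M$ is positive definite, and the
formulas are read at $\vv\ne\zero$.

\begin{theorem}[Energization]\label{thm:energize}
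Let $\pi(\q,\vv)$ be HD2, and set $\e=\M\pi+\bm\xi$ and
$\alpha=-\vv^T\e/(\vv^T\M\vv)$. The \emph{energized} system
$\ddot\q=\pi+\alpha\vv$ conserves $\Lag$. It is the geometric fabric
$\M\ddot\q+\bm\xi-\mP_e\e=\zero$, where
\[
 \mP_e=\M^{1/2}\Big(\I-\frac{\z\z^T}{\z^T\z}\Big)\M^{-1/2},
 \qquad \z=\M^{1/2}\vv .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:energize}.
\end{proof}

Now let $\x=\phi(\q)$ be a smooth map whose Jacobian $\J$ has full column
rank. The \emph{pullback} of a system $\M\ddot\x+\f=\zero$ is obtained by
substituting $\dot\x=\J\vv$ and $\ddot\x=\J\ddot\q+\dot\J\vv$, and then
multiplying by $\J^T$.

\begin{theorem}[Energization commutes with pullback]\label{thm:pull}
Let $\Lag$ and $\pi$ be as above, on the space of $\x$. Put
$\wt\Lag(\q,\vv)=\Lag(\phi(\q),\J\vv)$, and let $\ddot\q=\wt\pi$ solve the
pullback of $\M(\ddot\x-\pi)=\zero$. Energizing $\pi$ with $\Lag$ and
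pulling back gives the same fabric as energizing $\wt\pi$ with $\wt\Lag$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:pull}.
\end{proof}

Both proofs rest on one observation. Energization adds to $\e$ the multiple
of $\p$ that cancels its power, and power is unchanged by pullback.

\section{Particle Examples}
\label{sec:examples}

Each example has $\Lag=\frac12\|\vv\|^2$, no bending, and constant damping,
and satisfies (A1)--(A3).

\subsection{Convergence to an inflection point}

On $\R$, take $\psi=q^3/3+q^4/4$ and $B=4$, so that
$\dot v=-4v-q^2-q^3$. Consider the open triangle $0<q<1$, $-q<v<0$. Inside
it $q$ decreases. For $0<q\le1$ we have $\dot v<0$ on the edge $v=0$, and
\[
 \tfrac{d}{dt}(v+q)=3q-q^2-q^3>0
\]
on the edge $v=-q$. The corner $(0,0)$ is an equilibrium and is not reached
in finite time. Hence solutions starting in the triangle stay there. By
Theorem~\ref{thm:main} they converge to $0$, the only stationary point in
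$[0,1]$, and this is not a local minimum. The original wording thus fails on
an open set of initial states, even for a coercive polynomial.

\subsection{Escape}

On $\R$, take $\psi=e^{-q}$ and $B=1$. The potential is bounded below but
has no stationary point, so no motion has an accumulation point. A lower
bound on $\psi$ therefore does not ensure that a limit exists.

\subsection{Bouncing}
\label{sec:bounce}

On $\{s\ge0\}$, take $\psi=\frac12(s+1)^2$, $B=1$, elastic impacts, and
$s(0)>0$. The quantity $E=\frac12\dot s^2+\frac12s^2+s$ obeys
$\dot E=-\dot s^2\ge-2E$. On bounded time intervals the impact speed
$\sqrt{2E}$ is therefore bounded away from zero. The acceleration in flight
is bounded, so impacts do not accumulate and the motion exists for all time.

By Corollary~\ref{cor:min} and Theorem~\ref{thm:main},
$(s,\dot s)\to(0,0)$. Between impacts, however,
$\ddot s=-1-s-\dot s\to-1$. So the particle bounces forever, and its
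multiplier is a sum of point masses.

\subsection{Impulses that are not normal}

On $\{(x,y):y\ge0\}$, take $\psi=\frac12\|\q-(1,-1)\|^2$ and $\B=\I$. With
$s$ as above, the curve $\q(t)=s(t)(-1,1)$ solves
$\ddot\q=-\dot\q-\partial\psi$ between impacts. Each impact reverses its
velocity and conserves energy. The curve converges to the origin, but the
only stationary point is $(1,0)$. An energy condition on impacts is thus not
enough by itself, which is why \eqref{eq:motion} requires impulses to act
along the constraint gradients.

\section{Conclusion}

Under (A1)--(A3) and ideal contact, the accumulation points of a damped
fabric are stationary. Energy balance shows that the system nearly stops for
a unit of time near such a point, and momentum balance then excludes a
strictly feasible descent direction. Convergence to a local minimum is false
in this generality, and holds under the added conditions of
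Corollary~\ref{cor:min}.

\begin{thebibliography}{99}\small
\bibitem{fabrics} K. Van Wyk, M. Xie, A. Li, M. A. Rana, B. Babich,
B. Peele, Q. Wan, I. Akinola, B. Sundaralingam, D. Fox, B. Boots, and
N. D. Ratliff, ``Geometric fabrics: Generalizing classical mechanics to
capture the physics of behavior,'' arXiv:2109.10443, 2021.
\bibitem{medium} N. Ratliff and K. Van Wyk, ``Fabrics: A foundationally
stable medium for encoding prior experience,'' arXiv:2309.07368, 2023.
\bibitem{mj} M. Muehlebach and M. I. Jordan, ``Accelerated first-order
optimization under nonlinear constraints,'' arXiv:2302.00316, 2023.
\bibitem{cp} A. Cabot and L. Paoli, ``Asymptotics for some vibro-impact
problems with a linear dissipation term,'' \emph{J. Math. Pures Appl.},
vol.~87, 2007.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice
Hall, 2002.
\bibitem{lw} R. I. Leine and N. van de Wouw, ``Stability properties of
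equilibrium sets of non-linear mechanical systems with dry friction and
impact,'' \emph{Nonlinear Dynamics}, vol.~51, pp.~551--583, 2008.
\bibitem{sgt} R. G. Sanfelice, R. Goebel, and A. R. Teel, ``Invariance
principles for hybrid systems with connections to detectability and
asymptotic stability,'' \emph{IEEE Trans. Automat. Control}, vol.~52,
no.~12, 2007.
\bibitem{moreau} J. J. Moreau, ``Unilateral contact and dry friction in
finite freedom dynamics,'' in \emph{Nonsmooth Mechanics and Applications}.
Springer, 1988.
\bibitem{bm} C. I. Byrnes and C. F. Martin, ``An integral-invariance
principle for nonlinear systems,'' \emph{IEEE Trans. Automat. Control},
vol.~40, 1995.
\bibitem{bbj} P. B\'egout, J. Bolte, and M. A. Jendoubi, ``On damped
second-order gradient systems,'' arXiv:1411.8005, 2014.
\bibitem{gm} X. Goudou and J. Munier, ``The gradient and heavy ball with
friction dynamical systems: The quasiconvex case,'' \emph{Math. Program.},
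vol.~116, pp.~173--191, 2009.
\bibitem{afp} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of
Bounded Variation and Free Discontinuity Problems}. Oxford University
Press, 2000.
\end{thebibliography}

\appendices

\section{Preliminaries}

We use two textbook facts.

\emph{Chain rule} \cite[Thm.~3.96]{afp}. For a function $\z(t)$ of bounded
variation, let $\dc\z$ be the measure $d\z$ with its point masses removed.
If $\Phi$ is $C^1$ near the closure of the range of $\z$, then $\Phi(\z)$
has bounded variation and $\dc\Phi(\z)=\partial\Phi(\z)^T\dc\z$. For
piecewise smooth $\z$ we have $\dc\z=\dot\z\,dt$, and this is the ordinary
chain rule.

\emph{Gordan's alternative.} Let $\y_0,\dots,\y_l$ lie in a Euclidean space.
If no $\uu$ satisfies $\uu^T\y_i>0$ for all $i$, then $\zero$ is a convex
combination of the $\y_i$. Indeed, otherwise the point of their convex hull
nearest to $\zero$ is such a $\uu$.

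\section{Proofs of the results}
\label{apx:proofs}

\subsection{Lemma~\ref{lem:energy} on dissipation}
\label{apx:energy}

\begin{proof}
By \eqref{eq:motion}, $\p$ is locally of bounded variation. Apply the chain
rule to $2\Lag=\p^T\vv$ and to $\Lag(\q,\vv)$:
\begin{align*}
 2\,\dc\Lag&=\vv^T\dc\p+\p^T\dc\vv,\\
 \dc\Lag&=\vv^T\partial_\q\Lag\,dt+\p^T\dc\vv .
\end{align*}
Subtracting gives
\begin{equation}\label{eq:power}
 \dc\Lag=\vv^T\big(\dc\p-\partial_\q\Lag\,dt\big).
\end{equation}
At all but countably many $t>0$, the velocity is continuous and $\q$ is
differentiable. At those times $\vv^T\partial c_j=0$. Also
$\vv^T\partial g_i=0$ whenever $g_i=0$, since $g_i(\q(t))$ then has a
minimum. So the reactions drop out when \eqref{eq:motion} is inserted in
\eqref{eq:power}, and by (A1) so does $\f_f$. This leaves
$\dc\Ham=-D\,dt$. The point masses of $d\Ham$ are the jumps of $\Lag$, which
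are nonpositive.
\end{proof}

\subsection{Theorem~\ref{thm:main} on stability}
\label{apx:main}

\begin{proof}
Since $\Ham\ge\inf_\Feas\psi$, Lemma~\ref{lem:energy} shows that $\Ham$
decreases to a finite limit $\Ham_\infty$ and that
$\int_0^\infty D\,dt<\infty$. By continuity of the constraints,
$\q^*\in\Feas$. Put $I_k=[t_k,t_k+1]$.

\emph{Step 1: $\q\to\q^*$ uniformly on $I_k$.}
Fix a closed ball $U\subset\Q$ centered at $\q^*$. While $\q\in U$, the
speed is bounded, by \eqref{eq:bounds} and $\Ham\le\Ham(0)$. By (A2), for
each $\varepsilon>0$ there is therefore a constant $C_\varepsilon$ with
\[
 \|\vv\|\le\varepsilon+C_\varepsilon D\qquad\text{while }\q\in U .
\]
For large $k$, let $\ell_k$ be the length traveled during $I_k$ before
first reaching the boundary of $U$. Then
$\ell_k\le\varepsilon+C_\varepsilon\int_{t_k}^\infty D\,dt$ for every
$\varepsilon$, so $\ell_k\to0$. Since $\q(t_k)\to\q^*$, the boundary is not
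reached for large $k$. Hence $\int_{I_k}\|\vv\|\,dt=\ell_k\to0$, which
proves the claim.

\emph{Step 2: $\vv\to\zero$ uniformly on $I_k$.}
By Step 1, $\Lag=\Ham-\psi$ tends uniformly on $I_k$ to the constant
$\Ham_\infty-\psi(\q^*)$. This constant is zero, because $I_k$ contains a
time at which $\|\vv\|\le\ell_k$. By \eqref{eq:bounds}, $\vv$, $\p$, and
$\rr$ all tend to zero uniformly on $I_k$.

\emph{Step 3: $\q^*$ is stationary.}
If the $\partial c_j(\q^*)$ are linearly dependent, \eqref{eq:fj} holds with
$\sigma=0$. Otherwise, let $T(\q)$ be the orthogonal complement of the
$\partial c_j(\q)$. Suppose that some $\uu\in T(\q^*)$ satisfies
\begin{equation}\label{eq:descent}
 \uu^T\partial\psi(\q^*)<0,\qquad \uu^T\partial g_i(\q^*)>0
\end{equation}
for all $i$ active at $\q^*$. Let $\w(\q)$ be the orthogonal projection of
$\uu$ onto $T(\q)$. It is $C^1$ near $\q^*$, and $\w(\q^*)=\uu$.

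On $I_k$, for large $k$, we have $\w^T\partial c_j=0$ for every $j$ and
$\w^T\partial g_i>0$ for every $i$ active at $\q^*$. The other $g_i$ are
positive there, so their $\lambda_i$ vanish. The product rule and
\eqref{eq:motion} thus give
\[
 \Big[\w^T\p\Big]_{t_k}^{t_k+1}\ \ge\
 \int_{I_k}\Big(\p^T(\partial\w)\vv+\w^T\rr-\w^T\partial\psi\Big)\,dt .
\]
By Steps 1 and 2, the left side tends to $0$ and the right side tends to
$-\uu^T\partial\psi(\q^*)>0$. So no $\uu\in T(\q^*)$ satisfies
\eqref{eq:descent}.

Apply Gordan's alternative to the projections onto $T(\q^*)$ of
$-\partial\psi(\q^*)$ and the active $\partial g_i(\q^*)$. Some convex
combination of these gradients is then orthogonal to $T(\q^*)$, and so lies
in the span of the $\partial c_j(\q^*)$. This is \eqref{eq:fj}. If the
active constraint gradients are independent, then $\sigma\ne0$.

Finally, if the motion stays in a compact subset of $\Q$, every sequence of
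times tending to infinity has a subsequence along which $\q$ converges. The
last assertion of the theorem follows.
\end{proof}

\subsection{Corollary~\ref{cor:min} on convergence to a minimum}
\label{apx:min}

\begin{proof}
1) Since $\psi(\q(t))\le\Ham(0)$, the motion stays in the compact sublevel
set. Its set of accumulation points is nonempty and connected. By
Theorem~\ref{thm:main} this set is finite, so it is a single point.

2) Choose a closed ball $U\subset\Q$ centered at $\q^*$ in which every other
feasible point is nonstationary and has $\psi>\psi(\q^*)$. For initial states
near $(\q^*,\zero)$ we have $\Ham(0)<\min_{\Feas\cap\partial U}\psi$, where
the minimum of the empty set is $+\infty$. The motion then stays in $U$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Theorem~\ref{thm:energize} on energization}
\label{apx:energize}

\begin{proof}
Since $\p$ is HD1, Euler's identity gives $\M\vv=\p$. The energized system
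is therefore equivalent to
\begin{equation}\label{eq:energized}
 \M\ddot\q+\bm\xi=\e+\alpha\p,\qquad
 \alpha=-\frac{\vv^T\e}{\vv^T\p}.
\end{equation}
Multiplying out gives $\mP_e=\I-\p\vv^T/(\vv^T\p)$, so the right side is
$\mP_e\e$. It is orthogonal to $\vv$ by the choice of $\alpha$. It is HD2,
because $\e$ is HD2 while $\alpha$ and $\p$ are HD1. Hence $-\mP_e\e$ is a
bending term, and \eqref{eq:power} gives $\dot\Lag=\vv^T\mP_e\e=0$.
\end{proof}

\subsection{Theorem~\ref{thm:pull} on generalized coordinates}
\label{apx:pull}

\begin{proof}
Tildes denote quantities formed from $\wt\Lag$ and $\wt\pi$. The chain rule
gives $\wt\p=\J^T\p$ and
$\partial_\q\wt\Lag=\J^T\partial_\x\Lag+\dot\J^T\p$. Hence, along any smooth
curve,
\[
 \wt\M\ddot\q+\wt{\bm\xi}=\J^T(\M\ddot\x+\bm\xi).
\]
When $\ddot\q=\wt\pi$ we have $\J^T\M\ddot\x=\J^T\M\pi$, so
$\wt\e=\J^T\e$. Thus $\vv^T\wt\e=\dot\x^T\e$ and $\vv^T\wt\p=\dot\x^T\p$,
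which gives $\wt\alpha=\alpha$. Multiplying
$\M\ddot\x+\bm\xi=\e+\alpha\p$ by $\J^T$ now yields
$\wt\M\ddot\q+\wt{\bm\xi}=\wt\e+\wt\alpha\,\wt\p$. By \eqref{eq:energized},
this is the energization of $\wt\pi$.
\end{proof}

\end{document}
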